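# LoRaSweep: Near-Optimal Polling of Federated Learning Updates at a Single Gateway Under Pairwise Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning round in a LoRa cell lasts as long as the gateway needs to poll all nodes over spreading factors (SFs) that are only approximately orthogonal. We study the shortest possible round for one gateway, known link gains and pairwise interference thresholds. We show that when the thresholds in dB obey a triangle inequality, as the published LoRa thresholds do, interference is a partial order. This yields `LoRaSweep`, a polynomial-time algorithm for any number of channels that chooses SFs, powers and polling order under an energy budget. For updates of equal size, its round time exceeds the optimum over all schedules by a term that depends on the dynamic range of the cell but not on the number of nodes. Unless P = NP, this term is optimal up to a constant factor when the number of channels is unbounded, and the triangle inequality cannot be relaxed by any fixed amount. For LoRa and large cells, imperfect orthogonality costs a factor of at most 164/83 under the best polling order, and up to 41.5 when the order is ignored. Both constants are tight. Finally, the order-free allocation problem of FedLoRa, previously stated to be NP-hard, is solvable exactly in polynomial time.**

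## I. Introduction

Federated learning over low-power wide-area networks is limited by the time needed to collect the model updates. The spectrum sensing model used in FedLoRa [1] has only 15,888 weights, yet one upload takes about 93 seconds at the fastest LoRa spreading factor (SF) and 29 minutes at the slowest. Busacca et al. [1] therefore poll the nodes one at a time on each SF and run the six SFs in parallel. Since a strong signal on one SF can destroy a weak signal on another [2], they select SFs and powers through a Resource Allocation Problem (LoRa-RAP). They state that it is NP-hard and propose a greedy heuristic without a performance guarantee.

This leaves open how short a round can be. LoRa-RAP protects each node against the strongest node of every other SF, even if the two are never on the air together. For example, take one node at the cell edge and 39 nodes close to the gateway. LoRa-RAP must put all 40 on the slowest SF, and the round takes over 19 hours. Polling the near nodes first and the far node afterwards takes 58 minutes (Section V). **The polling order must therefore be optimized together with the SFs and the powers.**

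Existing LoRa work relies on decompositions, average-case models or scheduling heuristics [3]–[6]. Mixing SFs across distances has also been proposed to exploit capture under random access [7]. To our knowledge, none of these works bounds the gap to the best schedule. In general networks, minimum-length scheduling on a conflict graph is NP-hard, and the standard linear program has one variable per compatible set of transmissions [8]. Clique constraints suffice for perfect conflict graphs [8], an exact algorithm exists when only links sharing a node conflict [9], and approximations are known for geometric models [10]. We identify a new tractable class, which contains the LoRa model of [1].

For a single gateway with pairwise thresholds, this paper makes the following contributions:

• We prove that a triangle inequality on the thresholds makes interference transitive. For given SFs and powers, a sweep from strong to weak nodes is then an exactly optimal polling order (Theorem 1).

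• Under the same condition, we solve the joint problem up to an additive term, in time polynomial in the numbers of nodes and channels (Theorem 2). Each node uses one SF, one power and one uninterrupted burst. The benchmark may interrupt nodes and change SFs and powers at any time. Unequal update sizes, a direction raised in [1], multiply the additive term by a logarithmic factor.

• We prove that both the additive term and the triangle inequality are necessary when the number of channels is unbounded, unless P = NP (Theorem 3).

• For LoRa, we determine the exact asymptotic worst-case cost of imperfect orthogonality, with and without ordering (Theorem 4). We also solve LoRa-RAP exactly in polynomial time (Theorem 5).

## II. Background on LoRa

LoRa offers SFs $s\in\{7,\dots,12\}$, with data rates proportional to $s/2^s$, that is, in the ratio $224:128:72:40:22:12$. Let $\tau_s$ be the airtime of one update on SF $s$. The six SFs together carry at most

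$$r=\sum_s \frac1{\tau_s}=\frac{41.5}{\tau_{12}}$$

updates per unit time. A round with $N$ nodes thus lasts at least $N/r$, which is the value targeted by the load-balancing rule of [1].

We call *level* the received power in dB above the noise. SF $s$ requires a level of at least $c_s=-7.5-2.5(s-7)$ [11]. A signal on SF $s$ also tolerates a signal on SF $t\ne s$ only if the latter is at most $D_{st}$ dB stronger. Table I lists the margins used in [1], which correspond to a 10% packet error rate.

| $s$ \ $t$ | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|
| 7 | – | 7.0 | 8.7 | 9.6 | 10.2 | 11.0 |
| 8 | 10.4 | – | 10.2 | 12.1 | 12.8 | 13.2 |
| 9 | 14.2 | 13.3 | – | 13.0 | 14.4 | 15.7 |
| 10 | 16.9 | 17.2 | 15.9 | – | 16.1 | 17.9 |
| 11 | 19.7 | 19.8 | 20.0 | 19.0 | – | 19.2 |
| 12 | 22.2 | 22.6 | 22.8 | 23.2 | 22.1 | – |

TABLE I: Rejection margins $D_{st}$ in dB, from [1].

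## III. The Polling Scheme

We consider $N$ nodes, one gateway and $m$ channels. A channel may be an SF, or a pair of carrier frequency and SF. For node $i$ and channel $s$ we are given:

- the set $X_{is}$ of admissible levels, a finite union of compact intervals, where single points and the empty set are allowed;
- the airtime $\tau_{is}>0$ of the whole update;
- the energy $e_{is}(x)$ of sending it at level $x$, which is nondecreasing in $x$.

Every node has an admissible level on some channel. All data are rational, and the energies are rational and computable in polynomial time. We write $\tau_s=\max_i\tau_{is}$, and speak of *equal updates* if $\tau_{is}=\tau_s$ for all $i$ and $s$. The model of [1] has equal updates and

$$X_{is}=[g_i+\rho_{\min},\,g_i+\rho_{\max}]\cap[c_s,\infty), \tag{1}$$

where $g_i$ is the link gain and $[\rho_{\min},\rho_{\max}]$ is the power range, in dB.

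A *mode* is a triple $v=(i,s,x)$ with $x\in X_{is}$. We denote its channel, level, airtime and energy by $s(v)$, $x_v$, $\tau_v$ and $e_v$. Two modes $u,v$ are *compatible* if they use different channels and

$$x_u-x_v\le D_{s(v)s(u)},\qquad x_v-x_u\le D_{s(u)s(v)}.$$

Two distinct modes that are not compatible *conflict*.

A *schedule* is a finite sequence of phases, each activating pairwise compatible modes of distinct nodes. A mode that is active for a total time $z_v\tau_v$ delivers a fraction $z_v$ of the update and spends energy $z_ve_v$. The fractions of each node must sum to one. The *round time* is the total duration. We write $T^*(E)$ for its infimum over schedules of energy at most $E$, and $T^*$ when there is no budget.

An *allocation* selects one mode per node. A schedule is *plain* if each node sends its update in one mode without interruption. An allocation is *static* if any two of its modes on different channels are compatible. Its round time is then the largest channel load. LoRa-RAP asks for the best static allocation.

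### A. Optimal Polling Order

We set $D_{ss}=0$ and make the following assumptions.

**Assumption 1 (Quasi-orthogonality):** *$0<D_{st}\le\infty$ for all $s\ne t$.*

**Assumption 2 (Triangle inequality):** *$D_{su}\le D_{st}+D_{tu}$ for all $s,t,u$.*

Table I satisfies both, since entries in one row differ by at most 4 dB and every entry is at least 7 dB. The assumptions also hold in three other settings:

- several non-interfering LoRa carriers;
- positive margins that depend only on the wanted channel, as with a processing gain;
- adjacent-channel margins $D_{st}=\phi(|s-t|)$, with $\phi$ increasing and concave and $\phi(0)=0$.

On each channel, order the modes by decreasing level, breaking ties by node index. We write $u\succ v$ if $u$ precedes $v$ on the same channel, or if their channels differ and $x_u-x_v>D_{s(v)s(u)}$. A *chain* is a sequence $v_1\succ\dots\succ v_k$.

**Theorem 1.** *Under Assumptions 1–2, $\succ$ is a strict partial order, and two modes conflict if and only if they are comparable. For any allocation, the shortest round that uses its modes, with or without interruptions, equals the largest total airtime of a chain. It is attained by the plain schedule in which mode $v$ finishes at time*

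$$f_v=\tau_v+\max_{u\succ v}f_u\qquad(\max\emptyset=0), \tag{2}$$

*which can be computed in $O(mN\log N)$ operations.*

The proof is in Appendix A. We call (2) the *sweep*: a node is polled as soon as all nodes above it in the order have finished. The step from a partial order to an optimal schedule is the classical superperfection of comparability graphs [12]. The new fact is that co-channel and cross-channel conflicts together form such an order.

## IV. The LoRaSweep Framework

Theorem 1 reduces the joint problem to choosing modes that keep every chain short. `LoRaSweep` lists a finite set of candidate modes (**Step 1**), solves a linear program over them (**Step 2**), rounds the solution to an allocation (**Step 3**), and polls by the sweep (**Step 4**).

### A. Formulation

Let $B_t$ be the set of left endpoints of the intervals in $X_{1t},\dots,X_{Nt}$. The candidate set $V$ consists of all modes $(i,s,x)$ with $x=\beta-D_{st}$ for some channel $t$ and some $\beta\in B_t$. It has polynomial size. With $V_i$ denoting the candidates of node $i$, the program is

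$$\begin{aligned}
\min_{z\ge0,\;f,\;T}\quad & T\\
\text{s.t.}\quad & \textstyle\sum_{v\in V_i}z_v=1 \ \ \forall i,\qquad \sum_{v\in V} e_vz_v\le E,\\
& \tau_vz_v\le f_v\le T \ \ \forall v,\\
& f_v\ge f_u+\tau_vz_v \ \ \forall u\succ v.
\end{aligned} \tag{3}$$

The last two lines can be satisfied exactly when $\sum_{v\in C}\tau_vz_v\le T$ for every chain $C$. This is the usual description of a chain polytope [13].

### B. Performance Guarantee

Let the dynamic range $R$ be the difference between the largest and smallest admissible levels, and set

$$\tau_{\max}=\max_s\tau_s,\qquad \lambda=\max_{s\ne t}\frac{\tau_s}{D_{st}},\qquad A=\tau_{\max}+\lambda R,$$

with $\lambda=0$ if $m=1$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold and that some schedule has energy at most $E$. In time polynomial in the input size, for any $N$ and $m$, `LoRaSweep` returns a plain schedule with energy at most $E$ and round time at most*

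$$T^*(E)+\kappa A,$$

*where $\kappa=2$ for equal updates and $\kappa=6(1+\log_2N)$ in general.*

The proof is in Appendix B. Varying $E$ traces the whole trade-off between time and energy to within $\kappa A$. In particular, interruptions, SF hopping and dynamic power control together save at most $\kappa A$.

For Table I and equal updates, $A=\tau_{12}(1+R/22.1)$. Since $T^*(E)\ge N/r$, the approximation ratio is at most $1+83(1+R/22.1)/N$. It tends to one as the cell fills, but it is weak for a few tens of nodes. For any $N$, the value of (3) is a lower bound against which a given schedule can be checked.

### C. Limits to Further Improvement

**Theorem 3.** *Let $m$ be part of the input. The following tasks are NP-hard, even with unit airtimes, fixed powers and no energy budget.*

*(a) Under Assumptions 1–2, finding a plain schedule with round time at most $T^*+A/5$. This holds for arbitrarily large $A$.*

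*(b) For any fixed $\eta,\varepsilon>0$, finding a schedule with round time at most $T^*+N^{1-\varepsilon}$, when Assumption 1 holds, $A\le5$, and Assumption 2 is weakened to $D_{su}\le D_{st}+D_{tu}+\eta$.*

The proof is in Appendix C. By part (a), the additive term for equal updates is optimal within a factor of ten. By part (b), an arbitrarily small violation of the triangle inequality rules out any comparable guarantee.

## V. Results for LoRa

We now take the six SFs, Table I, equal updates and the levels (1). Let $T_\perp$ be the shortest plain round when interference between SFs is ignored. Let $T_{\rm RAP}$ be the optimum of LoRa-RAP.

**Theorem 4.** *In this setting:*

*(a) If every node can reach level $c_7$, some plain schedule has round time at most $N/r+2A$, even without power control.*

*(b) For any gains, some plain schedule has round time at most $\frac{164}{83}T_\perp+2A$. There are arbitrarily large cells, with $A$ fixed, in which $T^*\ge\frac{164}{83}T_\perp$.*

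*(c) $T_{\rm RAP}\le41.5\,T^*$. There are cells in which both $T_{\rm RAP}/T^*$ and $T_{\rm RAP}/T_\perp$ tend to $41.5$ as $N\to\infty$.*

The proof is in Appendix D. In part (a), the SFs are interleaved along the levels, so that nodes polled together have similar strength.

The extremal cells contain two kinds of nodes. *Far* nodes have $g_i+\rho_{\max}=c_{12}$ and can only use SF 12. *Near* nodes share one gain, with $g_i+\rho_{\min}>c_{12}+23.2$. Every mode of a near node conflicts with every mode of a far node. Hence a single far node forces LoRa-RAP to put all near nodes on SF 12.

On their own, $18+10+6+3+1+1=39$ near nodes fit into time $\tau_{12}$. This gives the example of Section I, with $40\tau_{12}$ against $2\tau_{12}$.

Part (a) extends to a receiver at which noise and interference add up. Suppose that decoding on SF $s$ at level $x$ requires

$$10^{(c_s-x)/10}+\sum_{t\ne s\text{ active}}10^{(x_t-x-D_{st})/10}\le1.$$

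In Table I, $\Theta_s=\sum_{t\neq s}10^{-D_{st}/10}\le0.62$ for every $s$. The margins $D'_{st}=10\log_{10}(0.8/\Theta_s)$ are therefore positive. They depend only on $s$, so they satisfy Assumption 2, and they keep the sum at most $0.8$. If every node reaches $c_7+7$ dB at full power, the noise term is below $0.2$. The proof of (a) then gives round time at most $N/r+2A'$, with $A'$ computed from $D'$.

**Theorem 5.** *Under Assumption 1, with equal updates and a fixed number of channels, a static allocation of minimum round time can be found in polynomial time. So can a static allocation of minimum energy for any feasible deadline. In particular, LoRa-RAP is not NP-hard unless P = NP.*

The proof is in Appendix E. The argument in [1] likens LoRa-RAP to parallel machine scheduling, but the hardness of that problem does not pass to this special case. Our algorithm tries $O(N^6)$ cases for LoRa, so it settles the complexity without being practical for large cells. The static problem does become NP-hard when $m$ is part of the input (Appendix C).

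## VI. Conclusions

We have shown that pairwise interference at a single receiver is a partial order whenever the rejection margins are positive and satisfy a triangle inequality. As a result, the shortest round at each energy budget can be approached in polynomial time, with an additive loss of the best possible order for equal updates. For LoRa, the polling order reduces the asymptotic worst-case cost of imperfect orthogonality from 41.5 to less than two.

The results are analytical. Like the formulation of LoRa-RAP, they assume known, constant gains and ignore duty cycles and polling overhead. Apart from the extension of Theorem 4(a), they do not cover summed interference. That model and the case of several gateways remain open.

## Appendix

### A. Proof of Theorem 1

By definition, $\succ$ is irreflexive and its comparable pairs are exactly the conflicting pairs. Let $u\succ v\succ w$ use channels $a,b,c$, respectively. If $a=b=c$, then $u\succ w$ because each channel is totally ordered.

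Otherwise, $x_u-x_v\ge D_{ba}$ and $x_v-x_w\ge D_{cb}$, and at least one of these inequalities is strict. By Assumption 2,

$$x_u-x_w>D_{cb}+D_{ba}\ge D_{ca}.$$

If $a\ne c$, this is the definition of $u\succ w$. If $a=c$, it gives $x_u>x_w$, and again $u\succ w$. Hence $\succ$ is transitive.

The modes of a chain conflict pairwise, so its total airtime is a lower bound on the round time. By induction, $f_v$ in (2) is the largest airtime of a chain ending at $v$. Activate $v$ during $[f_v-\tau_v,f_v)$. Comparable modes receive disjoint intervals, so this schedule is valid and meets the lower bound.

To compute (2), process the modes by decreasing level, breaking ties by node index. On each channel, the predecessors of $v$ form a prefix. The last of them has the largest $f$ and is found by binary search. □

### B. Proof of Theorem 2

Let $W$ be a finite set of modes. A *fractional allocation* is a vector $z\ge0$ on $W$ whose entries sum to one for each node. Its energy is $\sum_ve_vz_v$. For $J\subseteq W$, write $z[J]=\sum_{v\in J}\tau_vz_v$. A *run* is a set of consecutive modes of $W$ on one channel. We identify an allocation with its 0–1 vector.

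**Lemma 1.** *Under Assumptions 1–2, the value of (3) is at most $T^*(E)$.*

*Proof.* Take a schedule of energy at most $E$, and consider a phase with active channels $S$ and levels $x_s$. Let $\beta_s$ be the left endpoint of the admissible interval containing $x_s$, and set

$$x'_s=\max_{t\in S}(\beta_t-D_{st}).$$

Taking $t=s$ gives $x'_s\ge\beta_s$. Compatibility gives $\beta_t-D_{st}\le x_t-D_{st}\le x_s$, so $x'_s\le x_s$. Thus $x'_s$ is admissible, defines a mode in $V$, and costs no more energy.

If $x'_t=\beta_u-D_{tu}$, then Assumption 2 gives

$$x'_t-D_{st}\le\beta_u-D_{su}\le x'_s.$$

The new modes are therefore pairwise compatible.

After this change in every phase, the schedule uses only modes in $V$. Let $z$ be its delivered fractions and $T$ its round time. The modes of a chain $C$ are never active together, so $z[C]\le T$. Let $f_v$ be the largest $z[C]$ over chains ending at $v$. Then $(z,f,T)$ is feasible for (3). □

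The next lemma adapts the slot rounding of Shmoys and Tardos [14] and the iterated rounding of Bansal and Kulkarni [15].

**Lemma 2.** *From a fractional allocation $z$, one can compute in polynomial time an allocation $\hat z$ of no larger energy such that $\hat z[J]\le z[J]+\kappa\tau_s$ for every run $J$ on every channel $s$.*

*Proof. Equal updates.* On each channel, lay segments of lengths $z_v$ end to end along $[0,\infty)$, in the order of the modes. Call each interval $[k,k+1)$ a slot of that channel.

Form a bipartite multigraph between nodes and slots. It has an edge of cost $e_v$ from the node of $v$ to each slot that the segment of $v$ overlaps in positive length. The overlap lengths form a fractional matching that covers every node, and its cost is the energy of $z$. The bipartite matching polytope is integral, so a minimum-cost matching covering all nodes costs no more. Give each node the mode of its matched edge.

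A run $J$ occupies a segment of length $z[J]/\tau_s$, which overlaps at most $z[J]/\tau_s+2$ slots. Each slot is used at most once, so $\hat z[J]\le z[J]+2\tau_s$.

*General updates.* We fix the nodes in stages. Suppose that $n$ nodes are still unfixed, and keep only their modes with $z_v>0$.

Scan these modes in order on each channel $s$, closing a block $Q$ as soon as $z[Q]\ge2\tau_s$. A closed block has $z[Q]<3\tau_s$ and receives capacity $z[Q]$. A final unclosed block receives capacity $2\tau_s$.

Consider the polytope of fractional allocations of the unfixed nodes, on these modes, that respect all capacities. It contains $z$. Let $z'$ be a vertex of minimum energy.

A block that is tight for $z'$ has $\sum_{v\in Q}z'_v\ge2$, because $\tau_v\le\tau_s$. So at most $n/2$ blocks are tight. The vertex $z'$ therefore has at most $n+n/2$ positive entries, and at most $n/2$ nodes have more than one. Fix all other nodes and continue from $z'$. There are at most $1+\log_2N$ stages, and the energy never increases.

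Now consider the blocks that meet a run $J$ in a given stage. All but the first and the last are closed and contained in $J$, so their weight does not increase. The remaining two have capacity at most $3\tau_s$ each. Each stage thus increases the total weight of $J$, fixed nodes included, by at most $6\tau_s$. □

**Lemma 3.** *Under Assumptions 1–2, suppose that $z[C]\le T$ for every chain $C\subseteq W$. Then the sweep of the allocation $\hat z$ from Lemma 2 has round time at most $T+\kappa A$.*

*Proof.* Take a chain of selected modes. Split it into maximal groups of consecutive elements that share a channel, and call these channels $s_1,\dots,s_k$. Let $J_j$ be the run of $W$ from the first to the last element of group $j$.

The last element of $J_j$ is above the first element of $J_{j+1}$. By transitivity, the runs are disjoint and their union is a chain of $W$. Hence $\sum_jz[J_j]\le T$. By Lemma 2, the airtime of the original chain is at most

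$$\sum_j\hat z[J_j]\le T+\kappa\sum_{j=1}^k\tau_{s_j}.$$

Levels never increase along a chain, and on entering group $j\ge2$ they drop by more than $D_{s_js_{j-1}}$. Therefore

$$\sum_{j=2}^k\tau_{s_j}\le\lambda\sum_{j=2}^kD_{s_js_{j-1}}\le\lambda R.$$

Every chain of selected modes thus has airtime at most $T+\kappa A$, and Theorem 1 applies. □

Theorem 2 follows by applying Lemmas 2 and 3 to an optimal solution of (3), and bounding its value by Lemma 1. □

### C. Proof of Theorem 3

*(a)* Deciding whether a bipartite graph contains the complete bipartite subgraph $K_{k,k}$ is NP-complete [16, problem GT24]. Take its $m\ge2k$ vertices as channels. For $s\neq t$, set $D_{st}=2$ if $s$ and $t$ are adjacent, and $D_{st}=1$ otherwise. Assumptions 1–2 hold. We may assume $m\ge3$, so some pair is non-adjacent and $\lambda=1$.

Fix any $q\ge1$ and create $q$ bands of $m$ nodes. Band $j\in\{0,\dots,q-1\}$ has $k$ nodes at level $5j$, $k$ nodes at level $5j+2$, and the rest at level $5j+1$. Every node may use every channel. Then $A=5q-2$, so $A/5<q$.

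The nodes of a band can be made pairwise compatible if and only if the graph contains $K_{k,k}$. Indeed, they need distinct channels, and the only other requirement is that each channel at level $5j$ be adjacent to each channel at level $5j+2$.

If the subgraph exists, serving the bands one after another gives $T^*\le q$. The algorithm must then return a round shorter than $2q$.

If it does not exist, every allocation has a two-element chain in each band. Different bands are at least 3 dB apart, so these chains join into one of length $2q$. Every plain schedule then lasts at least $2q$.

For $q=1$, the same instance has a static allocation of round time one exactly when the subgraph exists. This proves the hardness claim after Theorem 5.

*(b)* We may assume that $\eta\le1/2$ is rational. Consider the problem of deciding whether an $n$-vertex graph $G$ with a given proper 3-coloring has an independent set of size $k\le n$. It is NP-hard: subdividing each edge of any graph twice gives an explicit 3-coloring, and raises the independence number by the number of edges [17].

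Let $H$ consist of three disjoint copies of $G$, with the colors $1,2,3$ shifted cyclically between copies. The channels are the vertices $s$ of $H$, with color $c(s)$, and an extra channel $0$ with $c(0)=0$. A node at level $x$ may use channel $s$ exactly when $x\ge c(s)$.

For $s\ne t$, the margins $\max\{1,c(t)-c(s)\}$ satisfy the triangle inequality. Obtain $D_{st}$ from them by subtracting $\eta/2$ whenever $st$ is an edge of $H$ with $c(t)>c(s)$. The inequality is then violated by at most $\eta$.

Create $M$ nodes at level 0, and $kM$ nodes at each of the levels 1, 2 and 3. Here $R=3$ and $\lambda\le4/3$, so $A\le5$.

Suppose that $G$ has an independent set of size $k$. Its three copies contain $k$ channels of each color. On each of these channels, and on channel 0, put $M$ nodes whose level equals the color. This allocation is static, so $T^*\le M$.

Suppose that it has none. Channel 0 must spend total time $M$ on the nodes at level 0. During that time, any other active channel $t$ carries a level $x$ with $c(t)\le x\le D_{0t}=c(t)$. Adjacent channels would then conflict, so at most $3(k-1)$ other channels are active. At least $3M$ units of airtime remain for the $3n+1$ channels, and

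$$T^*\ge M+\frac{M}{n+1}.$$

Since $N\le(3n+1)M$, some $M$ polynomial in $n$ gives $M/(n+1)>N^{1-\varepsilon}$. The algorithm would then distinguish the two cases. □

### D. Proof of Theorem 4

Call a node *strong* if $g_i+\rho_{\max}\ge c_7$, and *weak* otherwise. Let $N_w$ be the number of weak nodes.

Give the weak nodes their modes from an allocation attaining $T_\perp$. Let $T_w$ be the largest load that they place on one SF. Then $T_w\le T_\perp$ and $T_w\le N_w\tau_{12}$.

Table I gives $c_7-c_s\le D_{st}$ for all $s\ne t$. A weak node on SF $s$ has its level in $[c_s,c_7)$. Hence weak nodes on different SFs are compatible.

Split each strong node over all six SFs at level $g_i+\rho_{\max}$, with fractions $1/(r\tau_s)$. Its six modes are pairwise compatible, and each has weight $\tau_vz_v=1/r$.

A chain therefore contains at most one mode of each strong node, and its weak nodes all share one SF. Its weight is at most

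$$T_w+\frac{N-N_w}{r}\le\Big(1-\frac1{r\tau_{12}}\Big)T_w+\frac Nr\le\Big(2-\frac1{41.5}\Big)T_\perp=\frac{164}{83}T_\perp,$$

where we used $N/r\le T_\perp$. Lemma 3 now gives the upper bound in (b). When $N_w=0$, the left-hand side equals $N/r$, which gives (a).

For the lower bound in (b), take $M$ far nodes and $40.5M$ near nodes, with $M$ a multiple of 6. Without interference, the near nodes exactly fill SFs 7 to 11 while the far nodes use SF 12. So $T_\perp=M\tau_{12}$. With interference, near and far nodes are never active together, and

$$T^*\ge M\tau_{12}+\frac{40.5M}{r}=\frac{164}{83}T_\perp.$$

For (c), putting all nodes on SF 12 is a static allocation. Hence $T_{\rm RAP}\le N\tau_{12}=41.5N/r\le41.5\,T^*$.

With one far node and $N-1$ near nodes, every static allocation uses SF 12 alone, so $T_{\rm RAP}=N\tau_{12}$. Now serve at most $\lceil (N-1)/(r\tau_s)\rceil$ near nodes on each SF $s$, all at one level, and then serve the far node. This plain schedule lasts at most $N/r+2\tau_{12}$, which bounds both $T^*$ and $T_\perp$. □

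### E. Proof of Theorem 5

Fix a deadline $T$. Enumerate a nonempty set $U$ of channels and one endpoint $\beta_s\in B_s$ for each $s\in U$. For fixed $m$ there are polynomially many choices, and at most $(N+1)^6$ in LoRa-RAP.

For each choice, let $h$ be the componentwise least solution of

$$h_s\ge\beta_s,\qquad h_s\ge h_t-D_{st}\qquad(s,t\in U). \tag{4}$$

It exists because the margins are positive, and a shortest-path computation finds it. Set

$$y_s=\max_{t\in U\setminus\{s\}}(h_t-D_{st})\le h_s,$$

with $y_s=-\infty$ if $|U|=1$.

Allow node $i$ on channel $s\in U$ if $X_{is}$ meets $[y_s,h_s]$, and let it use the least level in that intersection. A minimum-cost flow finds the cheapest such assignment with at most $\lfloor T/\tau_s\rfloor$ nodes on each channel, if one exists. Every such assignment is static, because a level on channel $t$ exceeds a level on channel $s$ by at most $h_t-y_s\le D_{st}$.

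Conversely, take any static allocation that meets the deadline. Let $U$ be its set of channels. For $s\in U$, let $\beta_s$ be the largest left endpoint among the intervals it uses on $s$, and let $H_s$ be its largest level on $s$. The vector $H$ satisfies (4), so $H\ge h$.

Consider a node on channel $s$ at level $x$, in an interval with left endpoint $\ell$. For every $t\in U\setminus\{s\}$ we have $x\ge H_t-D_{st}\ge h_t-D_{st}$, so $x\ge y_s$. The level $\max\{\ell,y_s\}$ is therefore admissible and at most $x$. It lies in $[y_s,h_s]$, since $\ell\le\beta_s\le h_s$.

Hence the same channel assignment is available in this case of the enumeration, at no larger energy. Finally, the optimal round time is one of the $mN$ values $k\tau_s$ with $1\le k\le N$, and we try them all. □
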